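# EXACT STABILITY CONDITIONS FOR SLIDING MODE CONTROL OF DELAYED MARKOVIAN JUMP SYSTEMS WITH MODE-DEPENDENT LINEAR SURFACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a sliding mode controller with mode-dependent linear surfaces stabilizes a Markovian jump system with an observed mode, bounded time-varying delays and bounded matched disturbances. Stability of the usual reduced-order model, together with a reaching condition, is shown to be insufficient. The correct model projects the state onto the new surface at every jump. For controllers made of a linear term and a relay, exponential mean-square stability is proved equivalent to three conditions: a negative Lyapunov-type exponent of the projected model, mean-square stability of the linear part, and accessibility of the origin. A memoryless superlinear controller is then given that uses neither the delays nor the transition rates. It stabilizes for exactly those rates for which the projected model is mean-square stable. For matched delays and known rates, a stabilizing design exists if and only if the nominal plant is stabilizable, and it is found from linear matrix inequalities (LMIs). For partly unknown rates these LMIs give a sufficient condition. In contrast, stability of a given relay design is undecidable, even without delays.

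## 1. Introduction

Markovian jump systems (MJSs) model plants whose dynamics switch according to a finite Markov chain. For linear feedback with known transition rates, stabilizability is characterized by coupled Riccati equations [3, 4]. LMI conditions for partly unknown rates are given in [5], and the Riccati criterion has recently been extended to distinguishable hidden modes [6].

Sliding mode control (SMC) adds a discontinuous term that removes matched disturbances exactly. Its design rests on a separation principle [7]. One first chooses a surface with stable reduced-order dynamics, and then any law that reaches the surface. The regular form needed for this procedure was introduced for MJSs in [2]. Zohrabi, Zakeri, Abolmasoumi and Momeni [1] apply it to systems with mode-dependent time-varying delays and partly unknown rates. They seek a controller that reaches the surfaces in finite time, stays on them, and need not know the delays.

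However, the state is continuous at a jump and the surface is not. In general, every jump starts a new reaching phase, and that phase changes the reduced state. The model in [1] omits this effect, and Section 4 shows that the omission can turn an unstable loop into an apparently stable one. Integral surfaces avoid the issue by adding controller states [8, 9], but they do not explain when the static designs work.

This paper answers that question for linear surfaces.

1. Theorem 1 gives necessary and sufficient conditions for exponential mean-square stability. Near the origin the condition is of almost-sure type, although the conclusion concerns second moments.
2. Theorem 2 restores the separation principle. One memoryless law works for every generator for which the projected model is mean-square stable. No bound on the rates is needed, nor the Razumikhin-type assumption of [1].
3. Theorem 3 gives an LMI synthesis for matched delays. It is necessary and sufficient when the rates are known.
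4. Theorem 4 shows that no algorithm, and hence no computable LMI test, decides the stability of every given relay design.

Several ingredients have precedents. Projections at switching times occur in switched descriptor systems [10] and in singularly perturbed hybrid systems [11]. Lyapunov exponents govern randomly switched smooth fields near a common zero [12], and their relation to small moments is classical [14]. Separate approximations at zero and at infinity are used in [13], state-dependent drift conditions in [15], and superlinear reaching laws in [16]. The reduction from matrix mortality follows an idea of [17]. To our knowledge, the four results above are new.

Section 2 states the problem and proves two lemmas. Section 3 contains the main results, Section 4 gives examples, and Section 5 concludes.

## 2. Problem statement and preliminaries

Consider the system

$$\dot x(t)=A_ix(t)+A_{di}x(t-\tau_i(t))+B_i[u(t)+F_iw(t)],\qquad i=r_t.\tag{1}$$

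Here $x\in\mathbb R^n$, and each $B_i\in\mathbb R^{n\times m}$ has rank $m<n$. The observed mode $r_t\in\{1,\dots,N\}$ is a Markov chain with respect to a filtration $(\mathcal F_t)$. Its generator $\Lambda=(\lambda_{ij})$ need not be irreducible. The disturbance is progressively measurable, with $|F_iw|\le f_i$.

The delays $(\tau_1,\dots,\tau_N)$ belong to a nonempty family $\mathcal D$ of deterministic Borel functions with values in $[0,h]$, where $h$ is a positive integer. We assume only that $\mathcal D$ is closed under time shifts. This covers the bounds on $\tau_i$ and $\dot\tau_i$ used in [1], whatever the derivative bound. The initial function $\varphi$ is bounded and Borel on $[-h,0]$, and $\|x_t\|=\sup_{t-h\le t'\le t}|x(t')|$.

The sliding variable in mode $i$ is $s=G_ix$, normalized by $G_iB_i=I$. The matrix $\Pi_i=I-B_iG_i$ projects onto the surface $S_i=\ker G_i$ along $\operatorname{Im}B_i$. We study the laws

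$$u=K_ix+K_{di}x(t-\tau_i(t))-(k_1+k_2\nu)s-\rho_i\,\sigma(H_is),\qquad \nu=(s^TH_is)^{1/2}.\tag{2}$$

The gains $K_i,K_{di}$ are arbitrary, $k_1,k_2\ge0$, $H_i>0$ and $\rho_i>f_i$. The relay $\sigma(v)$ is either $v/|v|$ or the componentwise sign, understood in Filippov's sense. In both cases it is the subdifferential of a norm, and $v^T\sigma(v)\ge|v|$. The controller of [1, Theorem 2] has this form with $k_2=0$.

The loop is well posed. The matrix $Q_i=\Pi_i^T\Pi_i+G_i^TH_iG_i>0$ satisfies $Q_iB_i=G_i^TH_i$. Hence $B_i[(k_1+k_2\nu)s+\rho_i\sigma(H_is)]$ is the subdifferential of a convex function of $x$ for the inner product $Q_i$. The other terms are Lipschitz in the history. Monotone operator theory [19] and a contraction argument therefore give a unique adapted solution.

**Definition 1.** The closed loop is *exponentially mean-square stable* if there are $c,\gamma>0$ such that

$$\mathsf E\|x_t\|^2\le c\,e^{-\gamma t}(1+\|\varphi\|^2)$$

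for all $t\ge0$ and all initial data, delays in $\mathcal D$ and admissible disturbances.

**Definition 2.** The *projected system* is

$$\dot y=\Pi_i[A_iy+A_{di}y(t-\tau_i(t))],\qquad y(t)=\Pi_j\,y(t^-)\ \text{ at a jump to mode } j.\tag{3}$$

Its initial function is *on the surface*, meaning $\varphi(0)\in S_{r_0}$. Let $\mu_p(t)$ be the supremum of $\mathsf E\|y_t\|^p$ over such $\varphi$ with $\|\varphi\|\le1$, over initial modes, and over $\mathcal D$. Define

$$g(p)=\lim_{t\to\infty}\frac1t\log\mu_p(t),\qquad \chi=\inf_{p>0}\frac{g(p)}p.\tag{4}$$

The function $\mu_p$ is submultiplicative by the Markov property. So the limit exists in $[-\infty,\infty)$, and $\mu_p(t)\ge e^{g(p)t}$. By Jensen's inequality, $g(p)/p$ is nondecreasing. Mean-square stability of (3) means $g(2)<0$, and it implies $\chi<0$.

**Remark 1.** Let $U_{1i}$ and $U_{2i}$ be orthonormal bases of $\operatorname{Im}B_i$ and of its orthogonal complement. Write $S_i=\{x:U_{1i}^Tx=-C_iU_{2i}^Tx\}$ and $z=U_{2i}^Ty$. Without delays, (3) becomes

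$$\dot z=U_{2i}^TA_i(U_{2i}-U_{1i}C_i)z,\qquad z(t)=U_{2j}^T(U_{2i}-U_{1i}C_i)\,z(t^-).\tag{5}$$

The model in [1] has this flow but not the reset. With delays there is a second difference: $y(t-\tau_i(t))$ lies on the surface of an earlier mode.

**Remark 2.** Suppose (3) has no delay term, and let $\Phi(t)$ be its transition map on $S_{r_0}$. Then

$$\chi=\inf_{t>0}\frac1t\max_i\mathsf E_i\log\|\Phi(t)\|=\lim_{t\to\infty}\frac1t\max_i\mathsf E_i\log\|\Phi(t)\|.$$

Indeed, $\max_i\mathsf E_i\|\Phi(t)\|^p$ is submultiplicative, and testing on a basis shows that its growth rate is $g(p)$. Now exchange the infima over $p$ and $t$, using $p^{-1}\log\mathsf EX^p\downarrow\mathsf E\log X$. For an irreducible chain, $\chi$ is thus the almost-sure top Lyapunov exponent.

After enlarging the probability space, we may take the jump times to be among the points of a Poisson process $J(t)$ of rate $1+\max_i|\lambda_{ii}|$. Constants $c$ may change from line to line, and $c_T$ may depend on a horizon $T$. Since $\mathcal D$ is shift invariant, every estimate also holds from a later deterministic time, conditionally on the past.

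**Lemma 1.** There are $c_0,\varepsilon_0>0$ and $c>1$, independent of $k_1,k_2$, with the following properties. Between jumps and while $\nu>0$,

$$\dot\nu\le c_0\|x_t\|-R(\nu),\qquad R(\xi)=\varepsilon_0+k_1\xi+k_2\xi^2.\tag{6}$$

Moreover,

$$\sup_{[-h,t]}|x|\le c^{1+t+J(t)}\|\varphi\|.\tag{7}$$

The bound (7) also holds for (3). Additive terms in the flow and resets of (3) change its solution by at most $c^{1+t+J(t)}$ times their total absolute mass.

*Proof.* We have $\nu\dot\nu=s^TH_i\dot s$ and $\dot s=G_i[A_ix+A_{di}x(t-\tau_i)]+u+F_iw$. The relay and the disturbance together contribute at most $-(\rho_i-f_i)|H_is|$ to $\nu\dot\nu$. This gives (6).

Since $\Pi_iB_i=0$, the derivative of $x^TQ_ix=|\Pi_ix|^2+\nu^2$ is at most $c\|x_t\|^2$. Apply Gronwall's inequality between jumps, losing a constant factor at each jump. The same argument applies to (3). ∎

Put $\tilde x(t)=\Pi_{r_t}x(t)$ for $t\ge0$, and $\tilde x=\varphi$ for $t<0$.

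**Lemma 2.** Fix $T$, and let $\delta=\|\varphi\|>0$. The symbol $o(1)$ refers to any one of three limits:

- $\delta\to0$;
- $\delta\to\infty$, provided that $k_2>0$;
- $k_1\to\infty$, uniformly in $\delta$ and $k_2$.

The following estimates are uniform in initial data, delays and disturbances.

(a) Let $h+1\le a\le T$, or let $0\le a\le T$ with $\varphi$ on the surface. Let $y$ solve (3) from the history $\tilde x_a$ at time $a$. Then $\Delta=\sup_{[a,T]}|\tilde x-y|$ satisfies $\mathsf E\Delta\le c_T\delta^2$ and $\mathsf E\Delta^2=o(1)\delta^2$.

(b) If $0<q\le2$ and $T\ge2h+2$, then, with $c$ independent of $T$,
$$\mathsf E\|x_T\|^q\le[c\,\mu_q(T-h-2)+o(1)]\,\delta^q.$$

(c) $\mathsf P(s(1)\ne0)\le c\delta$.

*Proof.* Write $J=J(T)$ and $M=c^{1+T+J}\delta$. By (7), $|x|\le M$ and $\nu\le c_1M$ up to time $T$. Fix $\theta\in[0,1]$ and set

$$\beta=2\max(c_0,c_1)\,M/R(\theta M).$$

Suppose $\beta\le1$. By (6), $\dot\nu\le-R(\theta M)/2$ whenever $\nu>\theta M$. This has two consequences:

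- $\nu\le\theta M$, except during the first $\beta$ time units after a jump or after time $0$. The exception at time $0$ is absent if $\varphi$ is on the surface.
- After a jump, and until the next one, $\nu$ is at most the larger of $\theta M$ and its value just after that jump.

(a) Let $e=x-\tilde x$. It equals $B_is$ for $t\ge0$ and vanishes for $t<0$. The function $\tilde x$ solves (3) with the additional term $\Pi_i[A_ie+A_{di}e(t-\tau_i)]$ in the flow and $\Pi_je(t^-)$ in each reset. Their total mass on $(a,T]$ is at most $cD$, where

$$D=\int_a^T\Big(|e(t)|+\sum_i|e(t-\tau_i(t))|\Big)dt+\sum_{\text{jumps }t\in(a,T]}|e(t^-)|.$$

By the choice of $a$, the initial reaching phase does not enter $D$ when $\beta\le1$.

Given $J$, the number $\beta$ is fixed and the Poisson points are independent and uniform on $[0,T]$. A deterministic time, such as $t-\tau_i(t)$, lies within $\beta$ after one of them with probability at most $J\beta/T$. The expected number of points lying within $\beta$ after another is at most $J^2\beta/T$. Also $D\le c_T(1+J)M$ in all cases. Therefore

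$$\mathsf E[D\mid J]\le c_T(1+J)^2M\min(1,\theta+\beta).$$

Define $\mathcal E=c^{1+T+J}[D+M\min(1,\theta+\beta)]$. By Lemma 1,

$$\Delta\le\mathcal E\le c_T^{1+J}\delta,\qquad \mathsf E[\mathcal E\mid J]\le c_T^{1+J}\delta\min(1,\theta+\beta).\tag{8}$$

For $\theta=0$ we have $\beta\le cM$, so $\mathsf E\Delta\le c_T\delta^2$. For $\theta>0$,

$$\beta\le c\min\{M,\ (k_1\theta)^{-1},\ (k_2\theta^2M)^{-1}\}.$$

For fixed $J$, this tends to zero in each of the three limits. Dominated convergence in (8) gives $\limsup\mathsf E\mathcal E^2/\delta^2\le c_T\theta$. Since $\theta$ is arbitrary, (a) follows.

(b) Take $a=h+1$. We claim that

$$\|x_T\|\le c\sup_{[T-h-1,T]}|y|+c\,\mathcal E.\tag{9}$$

If $\beta>1$, this holds because $\mathcal E\ge M$. Otherwise let $t\in[T-h,T]$. If $(t-1,t]$ contains no jump, then $\nu(t)\le\theta M$. If its last jump is at $t'$, then

$$\nu(t)\le\theta M+c\big(|\tilde x(t'^-)|+|e(t'^-)|\big),\qquad |e(t'^-)|\le D.$$

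Together with $|\tilde x-y|\le\mathcal E$, this proves (9).

Apply Lemma 1 on $[T-1,T]$ and on $[0,a]$, and the definition of $\mu_q$ in between. The $q$th moment of the supremum in (9) is then at most $c\,\mu_q(T-h-2)\delta^q$. The term $\mathcal E$ was estimated in (a).

(c) Take $T=1$ and $\theta=0$. If $\beta<1$, then $s(1)\ne0$ requires a Poisson point in $[1-\beta,1]$. Hence $\mathsf P(s(1)\ne0)\le\mathsf E[(1+J)\beta]\le c\delta$. ∎

## 3. Main results

We first analyze a given controller.

**Theorem 1.** Fix $\Lambda$, $\mathcal D$ and a law (2). The closed loop is exponentially mean-square stable if and only if the following three conditions hold.

**(A)** $\chi<0$.

**(B)** If $k_2=0$, the linear system obtained by deleting $\sigma$ and $w$ satisfies $\mathsf E\|x_t\|^2\le ce^{-\gamma t}\|\varphi\|^2$ for some $c,\gamma>0$, uniformly over $\mathcal D$. If $k_2>0$, then $g(2)<0$.

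**(C)** For all $0<\delta<L$ there are $T,\pi>0$ such that $\mathsf P(\|x_T\|\le\delta)\ge\pi$ whenever $\|\varphi\|\le L$, for all initial modes, delays and disturbances.

When they hold, for every $p\in(0,2]$ with $g(p)<0$ there are $c,\gamma>0$ such that

$$\mathsf E\|x_t\|^2\le ce^{-\gamma t}(\|\varphi\|^p+\|\varphi\|^2).\tag{10}$$

In addition, the expected total time spent off the current surface is finite.

*Proof.* **Sufficiency.** By (A), some $p\in(0,2]$ has $g(p)<0$. Lemma 2(b) gives $T_0,\delta_0>0$ such that

$$\mathsf E\|x_{T_0}\|^p\le\tfrac12\|\varphi\|^p\qquad\text{if }\|\varphi\|\le\delta_0.\tag{11}$$

By (B), there are $T_1>0$ and $L>\delta_0$ such that

$$\mathsf E\|x_{T_1}\|^2\le\tfrac12\|\varphi\|^2\qquad\text{if }\|\varphi\|>L.\tag{12}$$

For $k_2>0$ this is Lemma 2(b). For $k_2=0$, the relay and the disturbance are bounded inputs to the linear system. They change its solution on $[0,T_1]$ by at most a constant independent of $\varphi$, which gives (12).

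Let $v(\xi)=\min\{(\xi/\delta_0)^p,1\}$ and $V(\xi)=v(\xi)+\eta\xi^2$. By (C), choose $T_2,\pi$ so that $v(\|x_{T_2}\|)\le\frac12$ with probability at least $\pi$ whenever $\|\varphi\|\le L$.

We sample the trajectory with a step that depends on the current history norm $\xi$. Let $\xi'$ be the next sampled norm. By (7), (11) and (12):

- If $\xi\le\delta_0$, use the step $T_0$. Then $\mathsf EV(\xi')\le(\frac12+c\eta\delta_0^2)\,v(\xi)$.
- If $\delta_0<\xi\le L$, use the step $T_2$. Then $\mathsf EV(\xi')\le1-\frac\pi2+c\eta L^2$, while $V(\xi)\ge1$.
- If $\xi>L$, use the step $T_1$. Then $\mathsf EV(\xi')\le1+\frac12\eta\xi^2$, while $V(\xi)=1+\eta\xi^2$.

For small $\eta>0$ there is therefore $\vartheta<1$ with $\mathsf EV(\xi')\le\vartheta V(\xi)$ in all three cases. The sampling times take countably many values, so this inequality can be iterated.

Let $\bar T=\max(T_0,T_1,T_2)$. The last sample before time $t$ has index at least $t/\bar T-1$. Using (7) once more,

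$$\mathsf E\|x_t\|^2\le c\sum_{l\ge t/\bar T-1}\vartheta^{\,l}\,V(\|\varphi\|).$$

This proves (10). By Lemma 2(c), $\mathsf P(s(t)\ne0)\le c\,\mathsf E\|x_{t-1}\|$ for $t\ge1$. The right side is integrable in $t$, so the expected time off the surface is finite.

**Necessity of (B) and (C).** Assume stability with exponent $\gamma$. Condition (C) follows from Markov's inequality.

For (B), fix $t$, multiply the initial function by $\delta$, and let $\delta\to\infty$. If $k_2=0$, then $x/\delta$ converges to the solution of the linear system. That solution inherits the bound $ce^{-\gamma t}\|\varphi\|^2$. If $k_2>0$, take $\varphi$ on the surface and use Lemma 2(a) with $a=0$. This gives $\mu_2(t)\le ce^{-\gamma t}$.

**Necessity of (A).** Suppose that the loop is stable but $\chi\ge0$. Fix $0<\varepsilon<\gamma/6$ and put $b=\chi+\varepsilon>0$. Choose $p\le\frac12$ so small that $g(4p)<4pb$. Then also $g(p)<pb$.

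*Step 1: a bound for small solutions.* Lemma 2(b) gives an integer $T$ and $\delta_0\in(0,1]$ such that

$$\mathsf E\min(\|x_T\|,\delta_0)^{4p}\le e^{4pbT}\min(\|\varphi\|,\delta_0)^{4p}.$$

The lemma supplies this for $\|\varphi\|\le\delta_0$, and it is trivial otherwise because $b>0$. Iterating and using (7), we obtain

$$\mathsf E\min(\|x_l\|,\delta_0)^{4p}\le c\,\delta^{4p}e^{4pbl}$$

for all integers $l\ge0$, where $\delta=\|\varphi\|\le1$.

Now $\xi\le\delta_0^{-1}\min(\xi,\delta_0)(1+\xi)$ for all $\xi\ge0$. Stability bounds $\mathsf E(1+\|x_l\|)^{4p}$ uniformly. The Cauchy–Schwarz inequality therefore gives

$$\mathsf E\|x_l\|^{2p}\le c\,\delta^{2p}e^{2pbl}.\tag{13}$$

*Step 2: comparison over a long horizon.* Let $\varphi$ be on the surface. Let $\Phi(t,t')$ be the solution operator of (3) on histories, and put

$$\zeta_l=\tilde x_{l+1}-\Phi(l+1,l)\,\tilde x_l.$$

This history is $\mathcal F_{l+1}$-measurable and is on the surface. Apply Lemma 2(a) from the time $l'=\max(l-h-1,0)$. It gives $\mathsf E[\|\zeta_l\|\mid\mathcal F_{l'}]\le c\|x_{l'}\|^2$. By Jensen's inequality and (13),

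$$\mathsf E\|\zeta_l\|^p\le c\,\delta^{2p}e^{2pbl}.$$

For every integer $t\ge1$, linearity of (3) gives

$$\Phi(t,0)\varphi=\tilde x_t-\sum_{l<t}\Phi(t,l+1)\zeta_l.$$

Take $p$th moments, using $(\xi+\xi')^p\le\xi^p+\xi'^p$ and $\mu_p(t)\le ce^{pbt}$. Then take the supremum over initial modes, delays and $\|\varphi\|=\delta$. We obtain

$$\delta^pe^{p\chi t}\le\delta^p\mu_p(t)\le c\,e^{-p\gamma t/2}+c\,t\,\delta^{2p}e^{2pbt}.\tag{14}$$

The constants do not depend on $t$ or on $\delta\le1$. Choosing $\delta=e^{-(\chi+3\varepsilon)t}$ turns (14) into

$$e^{-3p\varepsilon t}\le c\,e^{-p\gamma t/2}+c\,t\,e^{-4p\varepsilon t}.$$

This is false for large $t$. Hence $\chi<0$. ∎

**Remark 3.** Condition (C) often comes from the classical design of a single mode. Suppose that from every mode the chain can reach a mode whose loop, with the mode held fixed, is globally asymptotically stable. We require this stability to be uniform in delays, disturbances and bounded initial data.

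With probability bounded below, the chain reaches that mode by time $1$ in at most $N$ jumps and stays there for any prescribed time. The estimate behind (7) bounds the state at time $1$, so (C) holds. For such designs, (A) and (B) are the whole criterion.

**Remark 4.** Condition (A) does not involve the gains in (2). If the surfaces have $\chi\ge0$, no choice of those gains can repair the design.

The next theorem recovers the separation principle.

**Theorem 2.** Fix the plant, the family $\mathcal D$ and the surfaces. There is $k^*>0$ such that, for every $k\ge k^*$, the law

$$u=-k(1+|s|)s-\rho_i\frac{s}{|s|},\qquad s=G_ix,\quad\rho_i>f_i,\tag{15}$$

has the following property. For **every** generator $\Lambda$, the closed loop is exponentially mean-square stable if and only if the projected system satisfies $g(2)<0$. In that case, $\mathsf E\|x_t\|^2\le ce^{-\gamma t}\|\varphi\|^2$, with $c,\gamma$ depending on $\Lambda$.

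*Proof.* This is (2) with $K_i=K_{di}=0$, $H_i=I$ and $k_1=k_2=k$. By Theorem 1, it suffices to choose $k^*$ so that $g(2)<0$ implies (C).

There are finitely many transition graphs $\{(i,j):\lambda_{ij}>0\}$. For each graph that carries a generator with $g(2)<0$, select one such generator $\Lambda^0$. Apply Lemma 2(b) in the limit $k_1\to\infty$. It gives $k^*$ such that, for $k\ge k^*$ and each selected generator,

$$\mathsf E^0\|x_T\|^2\le\tfrac12\|\varphi\|^2\qquad\text{for all }\varphi,$$

with a suitable $T$. By iteration, (C) holds for $\Lambda^0$ with $\pi=\frac12$.

Let $\Lambda$ have the same graph as $\Lambda^0$. On any horizon $T$, the generator is changed from $\Lambda$ to $\Lambda^0$ by the density

$$\mathcal L=\prod_{\text{jumps }i\to j}\frac{\lambda^0_{ij}}{\lambda_{ij}}\;\exp\int_0^T(\lambda^0_{r_tr_t}-\lambda_{r_tr_t})\,dt\ \le\ c_T^{1+J(T)}.$$

This change of measure keeps the disturbance admissible. For every $\Omega\in\mathcal F_T$, the Cauchy–Schwarz inequality gives $\mathsf P(\Omega)\ge\mathsf P^0(\Omega)^2/\mathsf E\mathcal L^2$. Thus (C) holds for $\Lambda$. The final estimate is (10) with $p=2$. ∎

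We turn to the choice of surfaces. For matrices $X_i>0$ and $Y_i$, define

$$Z_i=U_{2i}X_i-U_{1i}Y_i,\qquad \Psi_i=U_{2i}^TA_iZ_i+Z_i^TA_i^TU_{2i},\qquad \Theta_{ij}=Z_i^TU_{2j}X_j^{-1}U_{2j}^TZ_i.$$

Consider the inequalities

$$\Psi_i+\sum_{j\ne i}\lambda_{ij}(\Theta_{ij}-X_i)<0,\qquad i=1,\dots,N.\tag{16}$$

By Schur complements, these are LMIs in $(X_i,Y_i)$. The model without resets gives the same expression with $X_iX_j^{-1}X_i$ in place of $\Theta_{ij}$.

**Theorem 3.** Suppose the delays are matched, that is, $\operatorname{Im}A_{di}\subseteq\operatorname{Im}B_i$ for all $i$.

(a) For a given $\Lambda$, the following are equivalent.

- (i) The nominal plant $\dot x=A_ix+B_iu$ is stabilizable: from every initial state and mode, some nonanticipating control makes $\mathsf E\int_0^\infty(|x|^2+|u|^2)\,dt$ finite.
- (ii) The LMIs (16) are feasible.
- (iii) Some surfaces and some law (2) make (1) exponentially mean-square stable.

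(b) If the same $X_i,Y_i$ satisfy (16) for every generator in a set, bounded or not, then one law (15) with $C_i=Y_iX_i^{-1}$ stabilizes (1) for all of them.

*Proof.* Since $\Pi_iA_{di}=0$, the projected system is (5). Put $C_i=Y_iX_i^{-1}$ and $V=z^TX_i^{-1}z$. The infinitesimal generator of (5) applied to $V$ is the quadratic form of the left side of (16), evaluated at $X_i^{-1}z$. So (16) makes $\mathsf EV$ decay exponentially, and Lemma 1 gives $g(2)<0$. Theorem 2 now proves (b) and the implication (ii)⇒(iii).

For (i)⇒(ii), we use the standard consequence of (i) [3, 4] that there are $P_i>0$ with

$$A_i^TP_i+P_iA_i+\sum_j\lambda_{ij}P_j-P_iB_iB_i^TP_i+I=0.$$

Set $Z_i=P_i^{-1}U_{2i}$, so that $X_i=U_{2i}^TZ_i>0$ and $Y_i=-U_{1i}^TZ_i$. Multiply the equation by $Z_i^T$ on the left and by $Z_i$ on the right. Since $U_{2i}^TB_i=0$,

$$\Psi_i+\sum_{j\ne i}\lambda_{ij}(Z_i^TP_jZ_i-X_i)<0.$$

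The matrix $P_j^{-1/2}U_{2j}X_j^{-1}U_{2j}^TP_j^{-1/2}$ is an orthogonal projection. Hence $\Theta_{ij}\le Z_i^TP_jZ_i$, and (16) follows.

For (iii)⇒(i), first suppose $k_2>0$. Then $g(2)<0$ by Theorem 1. By Lemma 2(b), the loop remains stable if we set $k_2=0$ and take $k_1$ large. We may thus assume $k_2=0$.

The linear system in (B) is then mean-square stable. Its delay terms are matched, so its trajectories are trajectories of the nominal plant under square-integrable nonanticipating controls. This is (i). ∎

**Remark 5.** For partly unknown rates as in [1], the hypothesis of Theorem 3(b) is a finite set of LMIs, because (16) is affine in row $i$ of $\Lambda$.

- If $\lambda_{ii}$ is known, the row ranges over a simplex, and its vertices suffice.
- If $\lambda_{ii}$ is unknown, impose (16) with the unknown rates set to zero, together with $\Theta_{ij}\le X_i$ for every unknown $\lambda_{ij}$, $j\ne i$.

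The last theorem shows that analysis is much harder than synthesis.

**Theorem 4.** No algorithm decides, from rational data, whether (1) with $u=-\operatorname{sign}(G_ix)$ is exponentially mean-square stable. This remains true for $n=6$, $m=3$, $N=7$, known rates, $A_i=-I$, and no delay or disturbance.

*Proof.* It is undecidable whether six given integer $3\times3$ matrices $W_1,\dots,W_6$ have a product, with repetitions allowed, equal to zero [18].

Write $x=(x',x'')\in\mathbb R^3\times\mathbb R^3$ and label the modes $0,\dots,6$. In mode $0$, the input acts on $x'$ and $s=x'-x''$. In mode $j\ge1$, it acts on $x''$ and $s=x''-2W_jx'$. Then

$$\Pi_0x=(x'',x''),\qquad\Pi_jx=(x',2W_jx').$$

Set $\lambda_{0j}=\frac12$ and $\lambda_{j0}=3$ for $j\ge1$, with all other off-diagonal rates zero.

The linear system in (B) is $\dot x=-x$. In each fixed mode, $\dot s=-s-\operatorname{sign}s$ and the unactuated block decays exponentially. So (C) holds by Remark 3, and the loop is stable exactly when $\chi<0$.

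The flow of (3) is $\dot y=-y$. Each excursion $0\to j\to0$ multiplies both blocks by $2W_j$.

If some product of the $W_j$ vanishes, then $\Phi(1)=0$ with positive probability from every mode. Remark 2 gives $\chi=-\infty$.

Otherwise every product is a nonzero integer matrix and has norm at least one. Starting in mode $0$, after $l$ jumps we have $\|\Phi(t)\|\ge c\,e^{-t}2^{l/2}$ with $c>0$. Jumps occur at rate $3$, so $\chi\ge\frac32\ln2-1>0$.

Thus the loop is stable if and only if a zero product exists. ∎

## 4. Numerical examples

All values below are exact. In Cases I and II there is no delay or disturbance, and

$$A_1=A_2=-I,\quad B_1=\begin{bmatrix}1\\0\end{bmatrix},\quad B_2=\begin{bmatrix}0\\1\end{bmatrix},\quad G_1=[\,1\ \ {-2}\,],\quad G_2=[\,{-2}\ \ 1\,],\quad\lambda_{12}=\lambda_{21}=\lambda.$$

The reduced model without resets is $\dot z=-z$ in both modes, so it is stable for every $\lambda$. In the projected system, $z$ also doubles at each jump. Hence

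$$g(p)=-p+\lambda(2^p-1),\qquad\chi=\lambda\ln2-1,\qquad g(2)=3\lambda-2.$$

**Case I.** Theorem 1 and Remark 3 give the following exact ranges of exponential mean-square stability.

| Controller | Stable exactly when |
|---|---|
| $u=-\operatorname{sign}s$ | $\lambda<1/\ln2\approx1.44$ |
| Law (15) with $k\ge k^*$ | $\lambda<2/3$ |

For $2/3\le\lambda<1/\ln2$, the relay loop is mean-square stable although its projected system is not. Condition (A) therefore cannot be replaced by $g(2)<0$.

**Case II.** Let $\lambda>1/\ln2$, and use any law giving $\dot s=-\kappa s-\rho\operatorname{sign}s$ with $\kappa\ge0$ and $\rho>0$. The choice $\kappa=0$ is the controller of [1, Theorem 2] with all its weights $\Omega_i,\hat V_i$ equal. We show that even the weaker property $\mathsf E\int_0^\infty|x|^2dt<\infty$ fails.

Let $z_l$ be the unactuated coordinate at the start $t_l$ of the $l$th sojourn, with $z_0\ne0$. Let $T_l$ be the length of that sojourn. Then

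$$z_{l+1}=2z_le^{-T_l}+s(t_{l+1}^-).$$

As a function of $T_l$, the right side has only isolated zeros. So every $z_l$ is almost surely nonzero.

Since $\lambda\ln2>1$, there is $p\in(0,1)$ with $\vartheta=\mathsf E(2e^{-T_l})^{-p}<1$. Suppose $|x(t_l)|\le\delta$ with $\delta$ small. The reaching phase then lasts at most $c\delta$. During it, the actuated coordinate moves monotonically at speed at least $\rho/2$. Consequently,

$$\mathsf E\big[|z_{l+1}|^{-p}\mid\mathcal F_{t_l}\big]\le\vartheta|z_l|^{-p}+c\,\delta^{1-p}\le|z_l|^{-p}.$$

Started at any index and stopped when $|x(t_l)|>\delta$, the sequence $|z_l|^{-p}$ is a nonnegative supermartingale. It therefore cannot tend to infinity. Since $|x(t_l)|\le|z_l|+|z_{l-1}|$, the event $z_l\to0$ has probability zero. Hence

$$\mathsf E\int_0^\infty|x|^2dt\ge\frac1{\lambda+2}\sum_l\mathsf Ez_l^2=\infty.$$

This loop has a stable plant and a stable reduced model, and it satisfies the reaching condition in both modes. It is nevertheless not stochastically stable.

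**Case III.** Keep $B_1,B_2$, and take the unstable matrices

$$A_1=\begin{bmatrix}0&0\\1&1\end{bmatrix},\qquad A_2=\begin{bmatrix}1&4\\0&0\end{bmatrix}.$$

Allow any matched delay terms, any bounded delays and any bounded matched disturbance. Let the rates be completely unknown.

The choice $X_1=1$, $X_2=4$, $Y_1=Y_2=2$ gives

$$\Psi_1=-2,\qquad\Psi_2=-8,\qquad\Theta_{12}=X_1,\qquad\Theta_{21}=X_2.$$

Thus (16) holds for every generator. By Theorem 3(b), one law (15) with $G_1=[\,1\ \ 2\,]$ and $G_2=[\,\frac12\ \ 1\,]$ stabilizes the system for all transition rates.

## 5. Conclusion

Exponential mean-square stability of linear-surface sliding mode controllers of the form (2) has been characterized for MJSs with bounded time-varying delays and matched disturbances. The relevant reduced model includes a projection at each jump. With this model, a separation principle holds for one memoryless law and all generators. A stable loop may leave its surface at every jump, but its expected total time off the surface is finite.

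Some questions remain open. The LMI synthesis is exact only for matched delays and known rates. For unmatched delays, Theorem 2 reduces the design exactly to (3), but no finite test is given. Adaptive gains and unobserved modes are not covered.
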